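# Distributed Load Balancing: How Many Rounds Does an Objective Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fractional load balancing, sources split their load among neighboring workers in a bipartite network with $n$ nodes and maximum degree $d$. Ahmadian, Liu, Peng and Zadimoghaddam gave one distributed algorithm, with one round bound, for all symmetric non-decreasing convex objectives. We ask how many rounds a *given* objective needs.

When sources have bounded degree, the answer is governed by the objective's sensitivity to a mean-one log-Laplace noise $Z_\tau$ of width $1/\tau$. We give a deterministic LOCAL algorithm that takes $O(\tau\log^3(\tau\log d))$ rounds, whatever $n$ is. Its load distribution is majorized by the optimal one times an independent copy of $Z_\tau$. Conversely, $o(\tau)$ rounds cannot do better, apart from a truncation of the noise and a vanishing slack.

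For bounded source degree and networks of unrestricted size, this determines the complexity of $(1+\epsilon)$-approximating every norm of the load distribution. The two bounds differ by the polylogarithmic factor above, an additive $O(\log(1/\epsilon))$, and a rescaling of $\epsilon$ and $d$. For arbitrary source degrees we give an algorithm with short messages whose round count is quadratic in $\tau$ and also independent of $n$.

## 1 Introduction

Operators of large serving systems state their goals as statistics of machine load, such as the mean square or the average over the busiest one percent of machines. The networks are large enough that load must be assigned by local communication. Each piece of data typically lives on a few machines, while one machine holds very many pieces.

The underlying problem is posed on a bipartite graph, where every source divides one unit of load among its neighboring workers. Ahmadian et al. [2] nearly optimize every symmetric non-decreasing convex function of the workers' loads in $O(\log n\log^2 d/\epsilon^3)$ CONGEST rounds. This bound is the same for all objectives. It does not say whether the mean square is cheaper than a tail average, or whether either needs more rounds as the network grows. We ask:

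*Given the objective, how many rounds does it need?*

Let $L^*$ be the optimal load vector, which is the same for all these objectives, and let $r$ bound the degrees of the sources. Let $Z_\tau$ have density proportional to $z^{-3/2}e^{-\tau|\ln z|}$. This variable has mean one and fluctuates by about $1/\tau$. We show that stopping after about $\tau$ rounds costs as much as multiplying the optimal load of a random worker by an independent $Z_\tau$.

▶ **Theorem 1** (Informal). *Let $r=O(1)$. A deterministic LOCAL algorithm computes, in $O(\tau\log^3(\tau\log d))$ rounds, loads whose distribution is majorized by $L^*Z_\tau$.*

*Conversely, prescribe any empirical distribution of optimal loads on even positive integers up to $d/6$. There is a network with these optimal loads and $r=2$ on which the expected loads of every $T$-round algorithm, scaled by $1+e^{-T}$, weakly majorize $\min(L^*Z_{O(T)},d/3)$.*

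The complexity of a norm can therefore be read off from the amount of noise it tolerates (Theorem 16). Here are two examples.

▶ **Theorem 2** (Informal). *Let $r=O(1)$, let $\epsilon$ be below an absolute constant, and let $d\ge24/\epsilon$. On networks of unrestricted size, a $(1+\epsilon)$-approximation needs $\Omega(t)$ LOCAL rounds and is possible in $O(t\log^3(t\log d))$ rounds, where*

- *$t=p+\sqrt{p/\epsilon}$ for the $\ell_p$ norm with $p\ge2$;*
- *$t=\log(1/\alpha)/\epsilon$ for the average of the top $\alpha$ fraction of the loads, with $\alpha\le1/4$.*

The algorithm of Theorem 1 uses long messages, and its round count grows like $\sqrt r\log r$. A second algorithm avoids both drawbacks at the price of squaring $\tau$.

▶ **Theorem 3** (Informal). *For any $r$, loads weakly majorized by $(1+\epsilon)L^*Z_\tau$ can be computed deterministically in $O(\tau^2\log r\log(\log d/\epsilon))$ rounds, with messages of $O(\log(\tau d/\epsilon))$ bits.*

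For the $\ell_2$ norm, this improves the bound of [2] to $O(\epsilon^{-1}\log r\log(\log d/\epsilon))$ in the same model. We claim no improvement for the maximum load, and we do not obtain matching bounds when $r$ is large.

### 1.1 Related work

The existence of one optimum for all symmetric convex objectives is classical [10, 11]. The closest work to ours is [2], which builds on proportional allocation [1]. Assadi, Bernstein and Langley [3] compute integral $O(1)$-approximations for all $\ell_p$ norms in polylogarithmically many rounds. Bernstein, Gupta and Wang [6] approximate the maximum load on unrelated machines. For $r=2$, Christiansen, van der Hoog and Rotenberg [9] approximate every coordinate of $L^*$ in $O(\log^2n/\epsilon^2)$ LOCAL rounds. All these bounds grow with $n$. Bounds independent of $n$ are known for linear packing and covering objectives [13]. We know of no earlier result that relates the round complexity of load balancing to a general objective.

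Several of our ingredients are borrowed.

- Solving all load thresholds in parallel is the plan of [3], where combining the solutions loses a constant factor.
- Our merging step is a local, fractional relative of the Mendelsohn–Dulmage theorem [14]. A different interpolation between assignments, with a $1+\epsilon$ loss, appears in [6].
- We use peeling [4], accelerated gradient descent [5] (applied to the sum of squared loads in [12]), and restarts under an error bound [15].
- The iteration behind Theorem 3, and its contraction property, come from unbalanced optimal transport [8].
- The lower bounds use the familiar symmetry of regular trees [7, 13].

### 1.2 Technical Overview

Majorization is a statement about the total load above each threshold $\lambda$. The noise $Z_\tau$ permits an error at $\lambda$ to which a worker contributes an amount exponentially small in $\tau|\ln(L^*_w/\lambda)|$. So an algorithm may err only in proportion to the number of workers whose optimal load is *near* $\lambda$. It cannot afford to lose a small fraction of the total load, since almost all workers might be far from $\lambda$.

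For one threshold, we smooth the objective at a scale $g$. We prove that $O(\sqrt r/g)$ accelerated steps shrink the error by a constant factor, until it is comparable to $g$ times the load within relative distance $2g$ of $\lambda$. Passing from coarse scales to fine ones gives the exponential weights.

The solutions for different thresholds must then be combined, and a factor $1+1/\tau$ in the loads would already be too costly. We design a merge that loses nothing below a pivot. Its loss above the pivot decays exponentially and is charged to the errors that its two inputs already have.

For the lower bound, we mix subdivided trees of different growth rates. They force relative deviations $\pm\gamma$ on an $e^{-O(1+\gamma T)}$ fraction of the workers, which reproduces the law of the noise.

## 2 Preliminary

The input is a bipartite graph on sources $S$ and workers $W$, without isolated nodes. We write $N_v$ for the neighbors of $v$. The nodes know a bound $d$ on all degrees and a bound $r$ on source degrees, with $2\le r\le d$. An *assignment* is a vector $x\ge0$ on the edges with $\sum_wx_{sw}=1$ for every source. Its loads are $L_w=\sum_sx_{sw}$. Each source outputs its own split. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in CONGEST. We write $\log$ for $\log_2$, and all hidden constants are absolute.

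Fix an assignment $x^*$ that minimizes $\sum_wL_w^2$. The *level* of a worker is its load $L^*_w$ under $x^*$. The level of a source is $L^*_s=\min_{w\in N_s}L^*_w$. By optimality,
$$x^*_{sw}>0\ \Longrightarrow\ L^*_w=L^*_s.\tag{1}$$
All levels lie in $[1/r,d]$: if $k$ workers have the minimum level, they have at least $k/r$ neighbors and serve them all.

We identify a vector with a uniformly random coordinate of it. For non-negative random variables, $X\preceq Y$ means that $\mathbb E(X-\lambda)_+\le\mathbb E(Y-\lambda)_+$ for all $\lambda\ge0$. Equivalently, $\int_0^\alpha X^\downarrow\le\int_0^\alpha Y^\downarrow$ for all $\alpha\in[0,1]$, where $X^\downarrow$ is the non-increasing rearrangement [16, Section 4.A]. For vectors this is weak majorization, and it is majorization when the means agree.

For $\tau\ge2$, let $Z_\tau$ be independent of everything else, with density $\frac{\tau^2-1/4}{2\tau}z^{-3/2}e^{-\tau|\ln z|}$ on $(0,\infty)$. Integration gives
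$$\mathbb E(aZ_\tau-\lambda)_+=(a-\lambda)_++\kappa_\tau(a,\lambda),\qquad\kappa_\tau(a,\lambda):=\frac{\sqrt{a\lambda}}{2\tau}\,e^{-\tau|\ln(a/\lambda)|}.\tag{2}$$
For $z\ge1$ and $1\le p\le\tau$, it also gives
$$\Pr[Z_\tau\ge z]=\frac{\tau-1/2}{2\tau}z^{-\tau-1/2},\qquad\mathbb EZ_\tau^p=1+\frac{p(p-1)}{\tau^2-(p-1/2)^2}.\tag{3}$$
The expectation in (2) has second derivative $(\tau^2-\frac14)\kappa_\tau/a^2$ in $a$, and $(\tau^2-\frac14)\kappa_\tau/\lambda^2$ in $\lambda$. Also $c\,\kappa_{c\tau}\le\kappa_\tau$ for $c\ge1$.

For an assignment $x$, define
$$H_x(\lambda)=\sum_w(L_w-\lambda)_+,\qquad\Delta_x=H_x-H^*,\qquad K_\tau(\lambda)=\sum_w\kappa_\tau(L^*_w,\lambda),$$
where $H^*=H_{x^*}$. By (2), $L\preceq L^*Z_\tau$ holds exactly when $\Delta_x\le K_\tau$ everywhere.

▶ **Definition 4** (Load norm). *A load norm is a function $\Phi(X)=\sup_{y\in\mathcal Y}\int_0^1X^\downarrow y$, where $\mathcal Y$ is a non-empty family of non-negative, non-increasing functions with integral at most one.*

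Load norms are convex, homogeneous and monotone under $\preceq$. They include the $p$-mean $(\mathbb EX^p)^{1/p}$, which is the normalized $\ell_p$ norm, and the top-$\alpha$ average. By duality, every symmetric norm on $\mathbb R^k$ is, after scaling, the restriction of a load norm.

▶ **Definition 5** (Noise index). *For $\rho\ge1$, let $\tau_\Phi(\epsilon,\rho)$ be the infimum of all $\tau_0\ge2$ such that*
$$\Phi(\min(XZ_\tau,2\rho))\le(1+\epsilon)\Phi(X)$$
*for every $\tau\ge\tau_0$ and every vector $X$, of any length, with entries in $[1,\rho]$.*

## 3 Algorithm

Assume that $\tau\ge16$ is a power of two. Put $\Lambda=\log(\tau\log d)$ and $\mu_j=e^{j/\tau}$. Let $j_0$ be the largest odd integer with $\mu_{j_0+1}\le1/r$, and $j_1$ the smallest odd integer with $\mu_{j_1}\ge d$. There are $N=O(\tau\log d)$ odd integers in $[j_0,j_1]$. Put $J=\lceil\log N\rceil$.

**Algorithm 1** BALANCE

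1. Let $x^{j_0}$ split every source evenly. For all odd $j\in(j_0,j_1]$ in parallel, set $x^j\leftarrow$ THRESHOLD$(\mu_j)$.
2. Place these assignments, in order, at the leaves of a binary tree of height $J$.
3. Process the tree level by level from the bottom. If the left subtree of a node ends with leaf $m-1$, give that node MERGE(left child, right child, $\mu_{m-1}$).
4. Return the assignment at the root.

In THRESHOLD$(\lambda)$, each worker *offers* its capacity $\lambda$ to its sources. The offers form a vector in
$$\mathcal P=\Big\{z:\ 0\le z_{sw}\le2,\ \ \sum_sz_{sw}\le\lambda\ \text{ for all }w\Big\}.$$
Source $s$ receives $R_s=\sum_wz_{sw}$. We measure the smoothed shortfall
$$f_g(z)=\sum_sh_g(R_s),\qquad h_g(R)=\frac1{2g}\int_{1-g}^{1+g}(t-R)_+\,dt.$$

We use the following guarantee for FISTA [5, Theorem 4.4]. Let $F$ be convex with $\beta$-Lipschitz gradient, and let $\hat z$ minimize it over $\mathcal P$. Then $k$ steps from $z$ yield $z'\in\mathcal P$ with
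$$F(z')-F(\hat z)\le2\beta\|z-\hat z\|^2/k^2.$$
A step consists of a gradient evaluation, a projection onto $\mathcal P$ and a fixed linear combination. Each worker projects its own coordinates, so a step takes two rounds here. Below, $C$ is a large constant.

**Algorithm 2** THRESHOLD$(\lambda)$

1. Set $z=0$. Repeat $\lceil C\tau\Lambda\log r\rceil$ times: each worker with at most $\lambda/2$ remaining sources offers $2$ to each of them, and these sources cease to be remaining. Afterwards, each worker with $k\ge2r\lambda$ remaining sources offers $\lambda/k$ to each.
2. For $g=\frac14,\frac18,\dots,\frac4\tau$, repeat the following $\lceil Cg\tau\rceil$ times, or $\lceil C\tau\log r\rceil$ times if $g=\frac14$. Replace $z$ by the result of $\lceil3\sqrt r/g\rceil$ FISTA steps from $z$ for $F(z')=f_g(z')+\frac g2\|z'-z\|^2$.
3. Return $x_{sw}=z_{sw}/R_s$. A source with $R_s=0$ splits evenly.

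In MERGE, workers release part of their load under $x$, and the sources resend it according to $x'$. Released load is tracked through a bounded number of hops. Set
$$B=\tau\lceil24+2\ln(256\tau J)\rceil,\qquad\ell=\lceil B\ln(BN)\rceil,\qquad b_k=e^{(\ell-k)/B}.$$
Let $\pi_0,\dots,\pi_\ell$ be the probability distribution with $\pi_k\propto e^{-b_k}$. We use the conventions $\pi_{-1}=\gamma_{w,-1}=0$ and $0/0=0$.

**Algorithm 3** MERGE$(x,x',\nu)$, where $x,x'$ have loads $L,L'$

1. Each worker computes $o_{w,k}=\min(L_w\pi_k,L'_w\pi_{k-1})$ for $0\le k\le\ell$, and then
$$o_w=\sum_ko_{w,k},\qquad a_w=\max(o_w,\min(L_w,\nu)),\qquad\theta_w=\frac{L_w-a_w}{L_w-o_w}.$$
2. For $k=0,\dots,\ell$, compute
$$\alpha_{w,k}=\frac{o_{w,k}\gamma_{w,k-1}+(L_w\pi_k-o_{w,k})\theta_w}{L_w\pi_k},\qquad\beta_{s,k}=\sum_wx_{sw}\alpha_{w,k},\qquad\gamma_{w,k}=\frac{\sum_sx'_{sw}\beta_{s,k}}{L'_w}.$$
3. Return $x''_{sw}=\sum_k\pi_k\big[(1-\alpha_{w,k})x_{sw}+\beta_{s,k}x'_{sw}\big]$.

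## 4 Analysis

▶ **Theorem 6.** *For every $\tau\ge2$, Algorithm 1, run with a suitable parameter $\Theta(\tau)$, returns loads $L\preceq L^*Z_\tau$ in $O(\sqrt r\log r\cdot\tau\log^3(\tau\log d))$ LOCAL rounds.*

Throughout this section, $\tau$ is the parameter of the algorithm and $K=K_\tau$. We show that $\Delta_x=O(K)$ and rescale $\tau$ at the end. Section 4.2 treats the leaves of the tree, and Section 4.3 treats its internal nodes.

### 4.1 Basic Observations

▶ **Lemma 7.** *The following hold for all $\lambda,\lambda'>0$ and $u\ge0$.*

*(a) Every assignment satisfies $\Delta_x(\lambda)\ge\sum_{w:L^*_w>\lambda}(\lambda-L_w)_++\sum_{w:L^*_w\le\lambda}(L_w-\lambda)_+$. In particular, $L^*\preceq L$.*

*(b) At most $2\tau e^{(\tau+1/2)u}K(\lambda)$ sources have $|\ln(L^*_s/\lambda)|\le u$.*

*(c) $K(\lambda')\le e^{(\tau+1/2)|\ln(\lambda'/\lambda)|}K(\lambda)$.*

**Proof.** Sources of level above $\lambda$ are adjacent only to workers of level above $\lambda$. By (1), these workers therefore satisfy $\sum L_w\ge\sum L^*_w$. Writing $(L_w-\lambda)_+=(L_w-\lambda)+(\lambda-L_w)_+$ for each of them gives (a).

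By (1), the count in (b) is the sum of $L^*_w$ over the workers in the same range of levels. Each has $L^*_w\le2\tau e^{(\tau+1/2)u}\kappa_\tau(L^*_w,\lambda)$. Part (c) holds term by term. ◀

### 4.2 One Threshold

Fix $\lambda=\mu_j\le2d$. Write $K$ for $K(\lambda)$, and put $\mathrm{gap}_g(z)=f_g(z)-H^*(\lambda)$. By convexity $h_{g/2}\le h_g$, so halving $g$ does not increase the gap.

▶ **Lemma 8.** *After step 1 of Algorithm 2, $z\in\mathcal P$ and $\mathrm{gap}_{1/4}(z)\le r^{O(\tau)}K$.*

**Proof.** A worker makes offers at most once, so $z\in\mathcal P$.

Let $n(a)$ count the remaining sources of level at most $a$. Consider one repetition, and let $U$ be the set of workers of level at most $a$ that begin it with more than $\lambda/2$ remaining sources. All neighbors of $U$ have level at most $a$, so $|U|\lambda/2\le r\,n(a)$. A source of level at most $a$ that survives the repetition is served by $U$ under $x^*$. Hence at most $a|U|$ such sources survive, and the repetition multiplies $n(a)$ by at most $2ra/\lambda$.

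Put $a_i=\frac\lambda{2r}e^{-2^i}$. For some $i=O(\Lambda)$ we have $a_i<1/r$, and so $n(a_i)=0$. Suppose that $n(a_{i+1})\le K$. Lemma 7(b) gives $n(a_i)\le e^{O(2^i\tau\log r)}K$. Each repetition multiplies $n(a_i)$ by at most $e^{-2^i}$, so $O(\tau\log r)$ further repetitions bring it down to $K$. At the end, therefore, $n(a_0)\le K$. By Lemma 7(b) again, the number $n'$ of remaining sources of level below $2r\lambda$ is at most $r^{O(\tau)}K$.

Let $S^+$ and $W^+$ be the sources and workers of level at least $2r\lambda$. No source of $S^+$ is ever removed. Indeed, the first removal would be made by a worker of $W^+$ that still has at least $2r\lambda$ remaining sources, namely those it serves under $x^*$.

So every worker of $W^+$ offers its whole capacity to remaining sources. Each remaining source receives at most $1/2$. Thus $h_{1/4}(R_s)=1-R_s$ on $S^+$, and $\sum_{S^+}R_s\ge\lambda|W^+|-n'/2$. Removed sources contribute nothing to $f_{1/4}$, and every other source contributes at most one. Hence
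$$f_{1/4}(z)\le|S^+|-\lambda|W^+|+\tfrac32n'\le H^*(\lambda)+\tfrac32n'.\qquad◀$$

The next lemma is the key estimate. If a proximal step is short, then the remaining gap is accounted for by nodes whose level is close to $\lambda$.

▶ **Lemma 9.** *Let $g\le1/4$ and $z\in\mathcal P$. Let $\hat z$ minimize $F(z')=f_g(z')+\frac g2\|z'-z\|^2$ over $\mathcal P$, and let $M$ count the sources with $|\lambda/L^*_s-1|<2g$. Then*
$$\mathrm{gap}_g(\hat z)\le320\,g\|\hat z-z\|^2+10\,gM.$$

**Proof.** Divide the nodes $v$ into three zones. Each node receives a number $c_v$ and two functions $\phi_v,\omega_v$ on $[0,1]$:

| zone | condition | $c_v$ | $\phi_v(y)$ | $\omega_v(y)$ |
|---|---|---|---|---|
| low | $\lambda/L^*_v\ge1+2g$ | $0$ | $y^2$ | $y^2$ |
| middle | $1-2g<\lambda/L^*_v<1+2g$ | $1/2$ | $y-1/2$ | $1$ |
| high | $\lambda/L^*_v\le1-2g$ | $1$ | $-(1-y)^2$ | $(1-y)^2$ |

Each $\phi_v$ is increasing, with $\phi_v(0)=-c_v$. Every edge has $c_s\le c_w$. If $c_s<c_w$, then $\phi_s-\phi_w\ge1/4$ on $[0,1]$.

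Let $R_s$ refer to $\hat z$, and put $y_s=-h_g'(R_s)\in[0,1]$. For $|R_s-1|\le g$ we have
$$h_g(R_s)=gy_s^2=1-R_s+g(1-y_s)^2.$$
Below this range, $y_s=1$ and $h_g=1-R_s$. Above it, $y_s=h_g=0$.

Define $D_s=h_g(R_s)-c_s(1-R_s)\ge0$. Let $u_w=\lambda-\sum_s\hat z_{sw}$ be the unused capacity, and put $U=\sum_wc_wu_w$. Let $V$ be the total of $\hat z$ on edges that join different zones.

*Step 1: bounding the gap.* We have $\sum_sc_sR_s\ge\lambda\sum_wc_w-U-V$. By (1), $\sum_sc_s=\sum_wc_wL^*_w$. Since $\sum_wc_w(L^*_w-\lambda)\le H^*(\lambda)$, it follows that
$$\mathrm{gap}_g(\hat z)\le\sum_sD_s+U+V.\tag{4}$$

*Step 2: the workers.* Put $\xi_{sw}=g|\hat z_{sw}-z_{sw}|$. The optimality conditions give multipliers $q_w\ge0$ with $q_wu_w=0$ such that
$$y_s\le q_w+\xi_{sw}\ \text{ on every edge},\qquad q_w\le y_s+\xi_{sw}\ \text{ if }\hat z_{sw}>0.$$
The first inequality also holds when $\hat z_{sw}=2$, because then $y_s=0$. Replacing $q_w$ by $\min(q_w,1)$ preserves all these conditions.

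Let $\sigma=g/8$. If $y,q\in[0,1]$ and $|y-q|\le\xi$, then
$$|\phi_w(y)-\phi_w(q)|\le2\xi\sqrt{\omega_w(y)}+\xi^2\le\sigma\omega_w(y)+2\xi^2/\sigma.$$
Put $e_{sw}=\sigma\omega_w(y_s)+2\xi_{sw}^2/\sigma$. Since $\phi_w$ is increasing, we get $\phi_w(y_s)\le\phi_w(q_w)+e_{sw}$ on every edge, and $\phi_w(q_w)\le\phi_w(y_s)+e_{sw}$ when $\hat z_{sw}>0$.

We compare $\hat z$ with $z^*_{sw}=\rho_sx^*_{sw}$, where $\rho_s=\min(\lambda/L^*_s,1+2g)$. Under $z^*$, middle and high workers offer exactly $\lambda$. Low workers offer at most $\lambda$ and have $\phi_w\ge0$. So every worker satisfies
$$\sum_sz^*_{sw}\phi_w(q_w)\le\lambda\phi_w(q_w)=\sum_s\hat z_{sw}\phi_w(q_w)-c_wu_w.$$
Replace $q_w$ by $y_s$ on each edge, at a cost of $(z^*_{sw}+\hat z_{sw})e_{sw}$, and sum over the workers. The edges used by $z^*$ stay within a zone. Moreover $z^*_{sw}+\hat z_{sw}\le4$ and $\omega_w\le1$. We obtain
$$\sum_s\Gamma_s+(\tfrac14-\sigma)V+U\le64\,g\|\hat z-z\|^2,\tag{5}$$
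where $\Gamma_s=(\rho_s-R_s)\phi_s(y_s)-\sigma(\rho_s+R_s)\omega_s(y_s)$.

*Step 3: the sources.* We bound $\Gamma_s$ from below in each zone, omitting the subscript.

- **Low.** If $y=0$, then $\Gamma=D=0$. Otherwise $R<1+g$, so $\rho-R\ge g\ge2\sigma(\rho+R)$. Hence $\Gamma\ge\frac12(\rho-R)y^2\ge D/2$.
- **High.** If $y=1$, then $\Gamma=D=0$. Otherwise $R>1-g$, so $R-\rho\ge\max(g,gR)\ge2\sigma(\rho+R)$. Hence $\Gamma\ge\frac12(R-\rho)(1-y)^2\ge D/2$.
- **Middle.** Here $(1-R)(y-\frac12)\ge\frac12|1-R|-\frac g2$ and $|\rho-1|<2g$. Also $\sigma(\rho+R)\le\frac5{16}g+\frac1{32}|1-R|$. So $\Gamma\ge\frac{15}{32}|1-R|-\frac{29}{16}g$. Since $D\le\frac12|1-R|+\frac g4$, we get $\Gamma\ge D/2-2g$.

As $\frac14-\sigma\ge\frac15$, inequality (5) gives $\sum_sD_s+U+V\le5(64g\|\hat z-z\|^2+2gM)$. Now apply (4). ◀

▶ **Lemma 10.** *THRESHOLD$(\mu_j)$ takes $O(\sqrt r\log r\cdot\tau\Lambda)$ rounds. Its output satisfies $\Delta_x(\mu_i)\le A_0K(\mu_i)$ for $i=j-1,j,j+1$, where $A_0$ is an absolute constant.*

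**Proof.** Consider one repetition in step 2, which takes $z$ to $z'$. Put $I=F(z)-F(\hat z)$. Strong convexity gives $I\ge\frac g2\|\hat z-z\|^2$. By Lemma 9,
$$\mathrm{gap}_g(z)\le2I+\mathrm{gap}_g(\hat z)\le642\,I+10gM.$$
The gradient of $F$ is Lipschitz with constant $r/(2g)+g\le r/g$. So FISTA achieves $F(z')-F(\hat z)\le\frac g4\|\hat z-z\|^2\le I/2$, and therefore $f_g(z')\le f_g(z)-I/2$. It follows that
$$\mathrm{gap}_g(z')-10gM\le(1-\tfrac1{1284})\big(\mathrm{gap}_g(z)-10gM\big).$$

Middle sources have $|\ln(L^*_s/\lambda)|\le4g$, so Lemma 7(b) gives $gM\le e^{7g\tau}K$. We claim that phase $g$ ends with $\mathrm{gap}_g\le(10e^{7g\tau}+1)K$. The first phase starts with gap $r^{O(\tau)}K$, by Lemma 8. Inductively, each later phase starts with gap $e^{O(g\tau)}K$. In both cases the prescribed number of repetitions suffices. Thus finally $\mathrm{gap}_g=O(K)$ for $g=4/\tau$.

It remains to convert offers into loads. For $t>0$, the partial assignment $z_{sw}/\max(R_s,t)$ is dominated by $x$. It puts at most $\lambda/t$ on each worker and leaves $(1-R_s/t)_+$ of source $s$ unassigned. Hence
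$$Q(t):=\sum_s(t-R_s)_+\ \ge\ tH_x(\lambda/t)\ \ge\ tH^*(\lambda/t)\ \ge\sum_{w:L^*_w>\lambda}(tL^*_w-\lambda)=:Q_0(t).$$
The function $Q-Q_0$ is convex and non-negative, and its mean over $[1-g,1+g]$ is $\mathrm{gap}_g(z)$. For $|t-1|\le g/2$, its value at $t$ is at most its mean over $[t-g/2,t+g/2]$, which is at most $2\,\mathrm{gap}_g(z)$. Thus $\Delta_x(\lambda/t)=O(K)$ for $t\in\{1,e^{\pm1/\tau}\}$, and Lemma 7(c) gives the claim.

Step 1 takes $O(\tau\Lambda\log r)$ rounds, and step 2 takes $O(\sqrt r\,\tau(\log r+\log\tau))$. ◀

### 4.3 Merging

▶ **Lemma 11.** *MERGE returns an assignment in $O(\ell)$ rounds. Put $\delta=1/(4\tau)$. At every worker, omitting the subscript $w$:*

*(a) $\min(L,\nu)\le L''\le L'+v$, where $v=(\min(L,\nu)-o)_+$;*

*(b) $o\ge(1-\delta)\min(L,L')$;*

*(c) if $L'\ge e^uL$ with $0\le u\le N$, then $L-o\le32Le^{-Bu/2}$.*

**Proof.** We have $o\le a\le L$, so $\theta\in[0,1]$. By induction, all the numbers $\alpha,\beta,\gamma$ lie in $[0,1]$. The definition of $\beta$ gives $\sum_wx''_{sw}=1$.

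Setting $o_{\ell+1}=0$ and using $o_0=0$,
$$L''=L-\sum_kL\pi_k\alpha_k+\sum_kL'\pi_k\gamma_k=a+\sum_k(L'\pi_k-o_{k+1})\gamma_k.$$
The coefficients in the last sum are non-negative and add up to $L'-o$. So $a\le L''\le L'+a-o$, which is (a).

More than $B$ indices have $b_k\le e$, so $\sum_ke^{-b_k}\ge B/16$. Thus $\pi_k\le\frac{16}Be^{-b_k}$, and in particular $\pi_\ell\le6/B\le\delta$. Since $\pi$ is increasing, $\sum_k\min(\pi_k,\pi_{k-1})=1-\pi_\ell$. This proves (b).

For (c), we have $L-o\le L\sum_k(\pi_k-e^u\pi_{k-1})_+$. For $k\ge1$,
$$\ln(\pi_k/\pi_{k-1})=b_{k-1}-b_k\in[1/B,\ 2b_k/B].$$
Also $b_0\ge BN$. So only indices with $b_k\ge Bu/2$ contribute. Their total probability is at most $\frac{16}Be^{-Bu/2}/(1-e^{-1/B})\le32e^{-Bu/2}$. ◀

Call $x$ *$A$-good at $i$* if $\Delta_x(\mu_i)\le AK(\mu_i)$.

▶ **Lemma 12.** *Let $x''=$ MERGE$(x,x',\mu_{m-1})$.*

*(a) $\Delta_{x''}(\lambda)\le\Delta_x(\lambda)$ for all $\lambda\le\mu_{m-1}$.*

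*(b) Let $1\le i-m\le2N$. If $x$ is $A$-good at $m$, and $x'$ is $A$-good at $m$ and at $i$, then $x''$ is $(1+1/J)A$-good at $i$.*

**Proof.** Part (a) follows from Lemma 11(a) and the identity $H_x(\lambda)=|S|-\sum_w\min(L_w,\lambda)$.

For (b), let $\nu=\mu_{m-1}$. Call a worker *affected* if $v>0$ and $L'+v>\mu_i$. By Lemma 11(a), $H_{x''}(\mu_i)$ exceeds $H_{x'}(\mu_i)$ by at most the sum of $v$ over the affected workers.

An affected worker has $(1-\delta)\min(L,L')\le o<\nu$. If $L\ge L'$, then $L'+v\le\nu+\delta L'<\nu/(1-\delta)<\mu_i$, a contradiction. So $L<L'$. Consequently $L<\nu/(1-\delta)$ and $v\le L-o\le\delta L'$. These inequalities give
$$L<\mu_me^{-1/(2\tau)},\qquad L'>\mu_ie^{-1/(2\tau)}\ge\mu_me^{1/(2\tau)}.$$

We draw two conclusions. First, Lemma 11(c) with $u=(i-m)/\tau$ gives $v\le32\mu_me^{-B(i-m)/(2\tau)}$.

Second, the two inputs put this worker on opposite sides of $\mu_m$. Whatever its level, it contributes at least $\mu_m/(4\tau)$ to the lower bound of Lemma 7(a) on either $\Delta_x(\mu_m)$ or $\Delta_{x'}(\mu_m)$. So there are at most $8\tau AK(\mu_m)/\mu_m$ affected workers.

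By Lemma 7(c), $K(\mu_m)\le e^{2(i-m)}K(\mu_i)$. The total loss is therefore at most
$$256\,\tau\,e^{-(B/(2\tau)-2)(i-m)}AK(\mu_i)\le AK(\mu_i)/J.\qquad◀$$

### 4.4 Main Proof

**Proof of Theorem 6.** Consider a tree node of height $k$ whose leaves run from $j$ to $j'$. We claim that it is $(1+1/J)^kA_0$-good at $j-1$, at $j'+1$, and at all odd indices between them.

For leaves this is Lemma 10, except for $x^{j_0}$. That leaf has all loads at least $1/r$, so it has $\Delta=0$ up to $1/r$. The inductive step is Lemma 12. Hence the output $x$ is $A$-good at every odd index in $[j_0,j_1]$, with $A=eA_0$.

The leaf $x^{j_0}$ and its ancestors always enter MERGE as the first argument, with a pivot of at least $\mu_{j_0}$. So $\Delta_x=0$ up to $\mu_{j_0}$. Also $\Delta_x=0$ from $d$ onwards.

Now let $\lambda\in[\mu_j,\mu_{j+2}]$ with $j$ odd, and let $\bar K$ be the maximum of $K$ on this interval. By Lemma 7(c), $\bar K\le e^3K(\lambda)$. The interval has length at most $4\mu_j/\tau$, and $H^*+K$ has second derivative at most $\tau^2\bar K/\mu_j^2$ on it. So the chord of $H^*+K$ exceeds that function by at most $2\bar K$. The convex function $H_x$ lies below its own chord, which gives
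$$H_x(\lambda)\le H^*(\lambda)+K(\lambda)+(A+2)\bar K.$$

Thus $\Delta_x\le C_0K_\tau$ everywhere, for an absolute constant $C_0$. Given a target $\tau'$, take for $\tau$ the least power of two that is at least $\max(16,C_0\tau')$. Then $\Delta_x\le K_{\tau'}$. The merges take $O(J\ell)=O(\tau\Lambda^3)$ rounds, and Lemma 10 bounds the rest. ◀

## 5 Lower bound

Our lower bounds hold for randomized LOCAL algorithms that know $n$, the objective and the distribution of $L^*$. Give the nodes uniformly random identifiers, and let $\bar L$ be the vector of expected loads. For convex $\Phi$ we have $\mathbb E\Phi(L)\ge\Phi(\bar L)$, so a lower bound for $\bar L$ is attained by some choice of identifiers.

We use one observation. Suppose that a source has two workers, and that its ball of radius $T+1$ has an automorphism that fixes it and exchanges them. Then every $T$-round algorithm splits this source evenly in expectation.

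▶ **Theorem 13.** *There is an absolute constant $C_1$ with the following property. Let $T\ge1$ be an integer, and let $X$ be a vector of even positive integers that are at most $d_0$. There is an instance with $r=2$, degrees at most $6d_0$, and $L^*$ distributed as $X$, on which every $T$-round algorithm satisfies*
$$\min(XZ_\tau,2d_0)\preceq(1+e^{-T})\bar L\qquad\text{for all }\tau\ge C_1T.$$

The instance is a disjoint union of the following gadgets.

▶ **Lemma 14.** *Let $m$ be even, let $i\ge1$ be an integer, and put $\gamma=i/(16T)$. There is an instance with $r=2$ and $L^*\equiv m$ in which a fixed set, containing at least an $e^{-7i}$ fraction of the workers, has average expected load at least $me^\gamma$ under every $T$-round algorithm. Its degrees are at most $m\lceil2e^\gamma\rceil$.*

*If $\gamma\le1/8$, there is also such an instance with average at most $me^{-\gamma}$.*

**Proof.** Let $D\ge3$ and let $k$ be odd. Take a rooted tree of depth $h=\lceil T/k\rceil+2$ whose internal vertices have degree $D$, and subdivide every edge into $k$ edges. The vertices are the workers. Fix a leaf $o$.

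The *core* consists of the root and the nearest $(k-1)/2$ vertices on each of its $D$ branches. It has at least $k$ of the at most $kD^{h+1}$ workers. Its share of the workers is therefore at least $D^{-T/k-4}$.

For the first instance, replace each edge by $m$ sources adjacent to its two ends. Give $o$ another $m$ private sources, that is, sources of degree one. Directing all edges away from $o$ shows that $L^*\equiv m$. The sources on the $D$ edges that leave the core have symmetric balls. So the core has average expected load
$$\frac{mDk}{2+D(k-1)}.$$

For the second instance, take $D=3$ and replace each edge by $m/2$ sources. A worker of degree $j$ in the tree gets $(3-j)m/2$ private sources, except that $o$ gets only $m/2$. Directing all edges towards $o$ shows that $L^*\equiv m$. By the same symmetry, the core has average expected load $m(6k-3)/(6k-2)$.

If $\gamma\le1/8$, take $D=3$ and let $k$ be the largest odd integer at most $1/(6\gamma)$. The two averages are then at least $m(1+2\gamma)$ and at most $m(1-\gamma)$, respectively. As $k\ge1/(18\gamma)$, the share of the core is at least $3^{-2i-4}\ge e^{-7i}$.

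If $\gamma>1/8$, take $k=1$ and $D=\lceil2e^\gamma\rceil\le e^{10\gamma}$. The average is $mD/2$, and the share is at least $e^{-50\gamma T}\ge e^{-7i}$. ◀

**Proof of Theorem 13.** For each value $m$ in $X$, we build one part of the instance from disjoint copies of gadgets. We use the first gadget for $i\le\lceil16T\ln(2d_0/m)\rceil+1$, and the second for $i\le2T$. The copies of each gadget with index $i$ hold a $2^{-i-1}$ fraction of the part's workers. Every other worker of the part has just $m$ private sources. The parts are sized according to $X$. All degrees are at most $6d_0$.

It suffices to verify the inequality defining $\preceq$ on each part, for $\lambda<2d_0$. Averages below are over the workers of the part. Put $u=|\ln(\lambda/m)|$.

Suppose first that $\lambda\ge me^{-1/16}$. Take $i=\lceil16Tu\rceil+1$, so that $\gamma\ge u+1/(16T)$. If $\lambda\ge m$, the cores of the first gadget exceed $\lambda$ by at least $\lambda/(32T)$ on average. If $\lambda<m$, then $i\le2T$, and the cores of the second gadget fall short of $\lambda$ by at least that much. In either case these cores hold at least an $e^{-9i}$ fraction of the workers. The part has mean load $m$, so
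$$\mathbb E(\bar L-\lambda)_+-(m-\lambda)_+\ \ge\ \frac{\lambda}{32T}\,e^{-18-144Tu}\ \ge\ \kappa_\tau(m,\lambda),$$
provided that $C_1$ is large. By (2), this is the required inequality.

Suppose now that $\lambda<me^{-1/16}$. Then $\kappa_\tau(m,\lambda)\le me^{-T}$, and
$$\mathbb E\big((1+e^{-T})\bar L-\lambda\big)_+\ge m-\lambda+me^{-T}.\qquad◀$$

## 6 An algorithm for sources of arbitrary degree

Here we use proportional allocation with moving targets. Put $P=\lceil100\tau^2\ln r\rceil$. Each worker keeps a target $u_w$, initially $1$. In each iteration, the sources split their load in proportion to $u_w^{-P}$, and each worker then sets
$$u_w\leftarrow u_w^{P/(P+1)}L_w^{1/(P+1)}.$$

▶ **Theorem 15.** *Let $\tau\ge2$ and $0<\epsilon\le1/2$. Run with parameter $2\tau$, this algorithm reaches loads $L\preceq(1+\epsilon)L^*Z_\tau$ within $O(\tau^2\log r\log(\log d/\epsilon))$ rounds. Messages of $O(\log(\tau d/\epsilon))$ bits suffice.*

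**Proof.** We analyze parameter $\tau$ and obtain the guarantee with $Z_{\tau/2}$.

*Convergence.* In the variables $v=\ln u$, an iteration computes $\sigma_s=-\frac1P\ln\sum_{w\in N_s}e^{-Pv_w}$ and then $v_w=\frac1{P+1}\ln\sum_{s\in N_w}e^{P\sigma_s}$. This map contracts the maximum norm by the factor $P/(P+1)$. Its increment is $\ln(L_w/u_w)/(P+1)$, and initially $|\ln(L_w/u_w)|\le\ln d$. After $O(P\log(\log d/\epsilon))$ iterations, therefore, $|\ln(L_w/u_w)|\le\epsilon/6$ at every worker.

The numbers $v_w$ and $\sigma_s$ have magnitude $O(\log d)$. Round them to within $c\epsilon/P^2$, for a small constant $c$. By contraction, the accumulated error in $v$ is $O(c\epsilon/P)$, which changes $\ln(L_w/u_w)$ by at most $\epsilon/6$. Scaling all targets by a common factor does not change the assignment. So we may assume that $u\le L\le(1+\epsilon)u$.

*Quality.* Fix $\lambda$. Let $\Psi(a)=\mathbb E(aZ_\tau-\lambda)_+$ and $q(a)=a\Psi''(a)$. Then $q$ is the derivative of $\Psi'$ with respect to $\ln a$, and $\ln q$ is $2\tau$-Lipschitz in $\ln a$.

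Let $u_s=\min_{w\in N_s}u_w$. Source $s$ sends at most $\min(1,re^{-Pt})$ of its load to workers with $u_w\ge e^tu_s$. Hence
$$\sum_wx_{sw}\Psi'(u_w)-\Psi'(u_s)\le q(u_s)\int_0^\infty e^{2\tau t}\min(1,re^{-Pt})\,dt\le\eta\,q(u_s),$$
where $\eta=4\ln r/P\le1/(25\tau^2)$. The function $\Psi'+\eta q$ is non-decreasing. Summing over the sources and comparing with $x^*$ gives $\sum_wL_w\Psi'(u_w)\le\sum_wL^*_w(\Psi'+\eta q)(u_w)$. Since $u\le L$, we get
$$\sum_w\big(\Psi(u_w)-\Psi(L^*_w)+D_w\big)\le\eta\sum_wL^*_wq(u_w),\qquad D_w:=\int_{u_w}^{L^*_w}(L^*_w-a)\Psi''(a)\,da\ge0.$$

If $|\ln(u_w/L^*_w)|\ge1/\tau$, restrict the integral to $|\ln(a/u_w)|\le1/(2\tau)$. On this range $|L^*_w-a|\ge L^*_w/(4\tau)$ and $q(a)\ge q(u_w)/e$. So $D_w\ge L^*_wq(u_w)/(8e\tau^2)\ge\eta L^*_wq(u_w)$.

Otherwise, $\eta L^*_wq(u_w)\le\eta e^2L^*_wq(L^*_w)\le\kappa_\tau(L^*_w,\lambda)$. Combining the two cases,
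$$\sum_w(u_w-\lambda)_+\le\sum_w\Psi(u_w)\le H^*(\lambda)+2K_\tau(\lambda)\le H^*(\lambda)+K_{\tau/2}(\lambda).$$
Thus $u\preceq L^*Z_{\tau/2}$, and $L\le(1+\epsilon)u$ completes the proof. ◀

## 7 The round complexity of a norm

Let $T_\Phi$ be the least number of LOCAL rounds in which a possibly randomized algorithm achieves $\mathbb E\Phi(L)\le(1+\epsilon)\Phi(L^*)$ on all instances, of any size, with degree bounds $d$ and $r$.

▶ **Theorem 16.** *Let $\Phi$ be a load norm, let $0<\epsilon\le1/4$, and put $t=\tau_\Phi(\epsilon/3,rd)+\log(1/\epsilon)$.*

*(a) $T_\Phi=O(\sqrt r\log r\cdot t\log^3(t\log d))$.*

*(b) The same approximation is possible in $O(t^2\log r\log(\log d/\epsilon))$ rounds with messages of $O(\log(td/\epsilon))$ bits.*

*(c) If $d\ge24/\epsilon$, then $T_\Phi\ge\tau_\Phi(4\epsilon,\epsilon d/24)/C_1-\ln(1/\epsilon)-1$.*

*The algorithms in (a) and (b) are deterministic and depend on $\Phi$ only through $t$.*

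**Proof.** Put $\tau=t+2$. We claim that any vector $Y\le d$ with $Y\preceq L^*Z_{2\tau}$ satisfies
$$Y\preceq(1+2^{-\tau})\min(L^*Z_\tau,2d).$$
Only thresholds $\lambda<d$ matter. For a level $a\le d$,
$$\mathbb E(\min(aZ_\tau,2d)-\lambda)_+=(a-\lambda)_++\kappa_\tau(a,\lambda)-\kappa_\tau(a,2d).$$
If $a\le\lambda$, then $\kappa_\tau(a,2d)$ and $\kappa_{2\tau}(a,\lambda)$ are each at most $\kappa_\tau(a,\lambda)/2$. If $a>\lambda$, the factor $1+2^{-\tau}$ adds at least $2^{-\tau}a\Pr[Z_\tau\ge1]\ge\frac382^{-\tau}a\ge\kappa_\tau(a,2d)$. This proves the claim.

Definition 5, applied to $X=rL^*$, now gives $\Phi(Y)\le(1+\epsilon/3)^2\Phi(L^*)$. For (a), take $Y=L$ from Theorem 6. For (b), use Theorem 15 with accuracy $\epsilon/10$ and take $Y=L/(1+\epsilon/10)$.

For (c), put $\rho=\epsilon d/24$ and $T=\max(T_\Phi,\lceil\ln(1/\epsilon)\rceil)$. Let $X$ have entries in $[1,\rho]$. Round $2X/\epsilon$ up to even integers to obtain $X'\le(1+\epsilon)2X/\epsilon\le d/6$. Apply Theorem 13 to $X'$ with $d_0=d/6$. For all $\tau\ge C_1T$,
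$$\tfrac2\epsilon\Phi(\min(XZ_\tau,2\rho))\le(1+\epsilon)\Phi(\bar L)\le(1+\epsilon)^2\Phi(X')\le(1+4\epsilon)\tfrac2\epsilon\Phi(X).$$
Hence $\tau_\Phi(4\epsilon,\rho)\le C_1T$. ◀

Theorem 2 follows from Theorem 16 and the next lemma, which is proved in Appendix A.

▶ **Lemma 17.** *Let $\epsilon$ be below an absolute constant, and let $\rho\ge1$. For the $p$-mean with $p\ge2$, we have $\tau_\Phi(\epsilon,\rho)=\Theta(p+\sqrt{p/\epsilon})$. For the top-$\alpha$ average with $\alpha\le1/4$, we have $\tau_\Phi(\epsilon,\rho)=\Theta(\log(1/\alpha)/\epsilon)$.*

Appendix B shows that the round bound in Theorem 6 cannot be lowered to $O(\tau)$, even for $r=2$. We leave open the exact power of the logarithm, and whether the factor $\sqrt r$ can be made polylogarithmic.

## A Missing proof from Section 7

**Proof of Lemma 17.** For the upper bounds we drop the truncation. For the lower bounds we take $X\equiv1$ and consider $Y=\min(Z_\tau,2)$.

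*The $p$-mean.* By independence, $\Phi(XZ_\tau)=\Phi(X)\Phi(Z_\tau)$. For $\tau\ge2p$, equation (3) gives $\Phi(Z_\tau)\le1+2p/\tau^2$. This proves the upper bound.

If $2\le\tau\le p/4$, then $\Pr[Y=2]\ge2^{-\tau-2}$, so $\Phi(Y)\ge\sqrt2$. Hence $\tau_\Phi=\Omega(p)$.

Now let $\tau$ be at least $p$ and at least a large constant. For $y\ge0$ we have $y^p\ge1+p(y-1)+\binom p2(y-1)_+^2$. By (2) and (3), $\mathbb EY\ge1-2^{-\tau}$ and $\Pr[Y\ge1+1/\tau]=\Omega(1)$. So $\mathbb EY^p\ge1+\Omega(p^2/\tau^2)$, and $\Phi(Y)\ge1+\Omega(p/\tau^2)$. Together with the previous case, this gives $\tau_\Phi=\Omega(\sqrt{p/\epsilon})$.

*The top-$\alpha$ average.* Here $\Phi(X)=\min_\lambda\{\lambda+\mathbb E(X-\lambda)_+/\alpha\}$. A minimizer $\lambda$ satisfies $\lambda\le\Phi(X)$ and $\Pr[X>\lambda]\le\alpha$. Put $\lambda'=(1+\epsilon/2)\lambda$. We always have $\kappa_\tau(a,\lambda')\le\lambda'/(2\tau)$, and for $a\le\lambda$ the bound improves by the factor $(1+\epsilon/2)^{-\tau}$. Using $\lambda'$ in the formula for $\Phi(XZ_\tau)$,
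$$\Phi(XZ_\tau)\le\Phi(X)+\frac{\epsilon\lambda}2+\frac{\lambda'}{2\tau}\Big(1+\frac{(1+\epsilon/2)^{-\tau}}\alpha\Big).$$
This is at most $(1+\epsilon)\Phi(X)$ once $\tau$ exceeds a large constant times $\log(1/\alpha)/\epsilon$.

Conversely, if $2\epsilon(\tau+\frac12)\le\ln\frac3{8\alpha}$, then (3) gives $\Pr[Y\ge1+2\epsilon]\ge\alpha$. Hence $\Phi(Y)\ge1+2\epsilon$. ◀

## B Tightness

▶ **Proposition 18.** *Let $\tau\ge4$, and let $d$ exceed an absolute constant. Guaranteeing $L\preceq L^*Z_\tau$ on all instances with $r=2$ and degrees at most $d$ requires $\Omega(\tau\log\log d)$ rounds.*

**Proof.** Put $p=\tau/2$ and $q=p/(p-1)$. By (3), the guarantee implies a $2$-approximation of the $p$-mean. Define
$$E_0=0,\qquad e_i=\Big\lceil\frac{E_{i-1}+3p+i}{p-1}\Big\rceil,\qquad E_i=E_{i-1}+e_i.$$
Unrolling $E_i\le qE_{i-1}+(3p+i)/(p-1)+1$ gives $E_i\le5pq^i$, and hence $e_i\le9q^i$. For $t=\lfloor(p-1)\ln(\frac19\log d)\rfloor$, the number $D=2^{e_t}$ is therefore at most $d$.

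Put $a_0=0$ and $a_i=D2^{-e_i}$ for $1\le i\le t$. Take a graph with layers $V_0,\dots,V_t$ in which each vertex of $V_i$ has $a_i$ neighbors in $V_{i-1}$ and, if $i<t$, has $D-a_i$ neighbors in $V_{i+1}$. Every finite graph has finite covers of arbitrarily large girth (see [13]), so we may assume that the girth exceeds $2t+2$. The vertices are the workers, and each edge is a source.

Counting edges gives $|V_i|\le2^{E_i}|V_0|$. Sending every source to its deeper endpoint yields
$$\sum_wL_w^p\le|V_0|D^p\sum_{i\ge1}2^{E_{i-1}-(p-1)e_i}\le|V_0|(D/8)^p.$$

On the other hand, all vertices outside $V_t$ have degree $D$. For $T\le t-3$, every source adjacent to $V_0$ thus has a symmetric ball of radius $T+1$. So a $T$-round algorithm has $\bar L_w=D/2$ on $V_0$, and its approximation ratio is at least $4$. ◀
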